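# Limits of Linear Probing under Tempered Spectral Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

If a world model matches a kernel built from the true state, can the state be read off its embedding? Molin et al. (2026) prove that it can for an untempered linear kernel. Their method, however, uses a Laplacian kernel and raises its eigenvalues to the power $\alpha=1/2$. We study how far the guarantee extends for fixed-norm global minimizers of the fully specified spectral loss. For the linear kernel on centered unit labels in $\mathbb R^q$, with all directions retained, the worst-case probe $R^2$ is $q^{-(1-\alpha)/(2+\alpha)}$ within a factor of 9. For the Laplacian kernel on $p$ joint angles, with median bandwidth at least $1/2$, a threshold appears at $\alpha_p=p/(p+1)$. Above it, the worst-case error with at least $m$ retained directions has order $m^{2-2\alpha/\alpha_p}$, up to a factor $\log^2m$ when $p=1$. Below it, the worst-case error does not tend to zero. At $\alpha=1/2$ and $p\ge2$, there are datasets with arbitrarily many retained directions and $R^2=O(\sqrt{\log p/p})$. A different rescaling, which costs one coordinate, removes the threshold.

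## 1 Introduction

Spectral alignment lets a designer choose what a world model should represent by choosing a teacher kernel (Molin et al., 2026). The formal support for its supervised teachers is a linear recoverability theorem. If the labels $Y$ are centered and have unit norm, and the target is $YY^\top$, then a linear probe recovers $Y$ exactly from every optimal embedding of sufficient dimension.

The resulting method, SpecWM, operates outside these hypotheses. It uses a Laplacian kernel, truncates the spectrum, and *tempers* the remaining eigenvalues by raising them to a power $\alpha$. Tempering looks harmless for probing, because it preserves the span of the retained eigenvectors. But the encoder also normalizes each embedding. Tempering changes the lengths that this normalization divides out, and a linear probe cannot in general restore them.

We show that this interaction can remove almost all linear access to the state, even at zero training loss. Our contributions are:

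1. We find the worst-case $R^2$, within a factor of 9, when the recoverability theorem is extended to any $\alpha\in[0,1]$. At $\alpha=1/2$ it has order $q^{-1/5}$ for $q$-dimensional labels.
2. For the Laplacian kernel on $p$ joint angles, with median bandwidth at least $1/2$, we prove that the worst-case error decays polynomially in the number of retained directions exactly when $\alpha>p/(p+1)$, and we find the exponent. The default $\alpha=1/2$ fails this condition for every $p$.
3. For each fixed $\alpha<1$, we construct such datasets on which $R^2\to0$ as $p\to\infty$, with arbitrarily many directions retained.

These are worst-case results, and the hard datasets for the Laplacian kernel depend on the number of directions retained. Like the original theorem, they concern the spectral loss without the prediction term.

## 2 Related Work

**Spectral representation learning** supplies the closest results. Molin et al. (2026), building on Balestriero and LeCun (2022), prove exact recovery at $\alpha=1$. Their kernel dominance theorem identifies the probe space with the column space of the cosine-normalized target, but does not bound the distance of the labels from that space. HaoChen et al. (2021) show that positive row scalings and invertible column transformations leave linear *classification* unchanged. Row normalization is also a standard step in spectral clustering (Ng et al., 2001; Schiebinger et al., 2015). We study regression, for which we know of no earlier worst-case rates under tempering and normalization.

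**Whitening** is the case $\alpha=0$. Wadia et al. (2021) show that it can harm generalization, whereas our errors arise on the training set with the best possible probe. Ahnouch and Elaachak (2026) observe that low-variance directions dominate the norm of a whitened embedding. Our constructions exploit the same effect.

**Laplacian kernels** have Sobolev native spaces, also on submanifolds (Fuselier and Wright, 2012). Their eigenvalue decay follows from classical approximation theory (Birman and Solomyak, 1967; see also Takhanov, 2026). Their interpolants can concentrate near the training points, a phenomenon studied in work on overfitting (Rakhlin and Zhai, 2019; Mallinar et al., 2022). This motivates our high-dimensional example, which uses the averaging over rank-one lattices of Korobov (1959). Our upper bound glues local approximations across dyadic scales, in the style of the reconstruction theorem of Hairer (2014).

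## 3 Preliminaries

A dataset is a list of states $x_1,\dots,x_n$ with empirical distribution $\mu$. Repetitions are allowed, so any finitely supported distribution with rational weights is a dataset. Labels satisfy $\mathbb E\,y(x)=0$ and $|y(x)|=1$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**Tempered embeddings.** Let $k$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. Set
$$k_x=k(x,\cdot),\qquad \bar k=\mathbb E\,k_x,\qquad \Sigma=\mathbb E\,(k_x-\bar k)\otimes(k_x-\bar k).$$
The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ are those of the double-centered kernel matrix divided by $n$. Let $\phi_\ell$ be the corresponding eigenvectors of that matrix, orthonormal in $L^2(\mu)$. Let $P$ project onto the leading $m$ eigenvectors of $\Sigma$, where $\lambda_m>0$. Define
$$\Phi(x)=\Sigma^{(\alpha-1)/2}P(k_x-\bar k),\qquad \rho(x)^2=\|\Phi(x)\|_{\mathcal H}^2=\sum_{\ell\le m}\lambda_\ell^\alpha\,\phi_\ell(x)^2. \tag{1}$$
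The SpecWM target $K^\alpha$ is a positive multiple of the Gram matrix of the $\Phi(x_i)$.

**The spectral loss.** Given embeddings $h_i\in\mathbb R^d$ and the centering matrix $\Pi$, the loss is
$$\mathcal L_{\rm spec}=\|\Pi\bar H\bar H^\top\Pi-K^\alpha\|_F^2,\qquad \bar h_i=\sqrt{K^\alpha_{ii}}\,\frac{h_i}{|h_i|}. \tag{2}$$
Assume $d\ge m$ and $\rho>0$ on the data. By Theorem 1 of Molin et al. (2026), the minimum is zero, and every minimizer whose rows have equal norm is
$$h(x)=\Phi(x)/\rho(x),$$
up to a common scale and a linear isometry. Multiplying $k$ by a positive constant does not change this embedding.

**Linear probing.** We allow an intercept and measure the fraction of total variance explained:
$$R^2=1-\min_{W,b}\mathbb E\,|y-Wh-b|^2.$$
The available scalar predictions are $b+f/\rho$, with $f\in V=\operatorname{span}(\phi_1,\dots,\phi_m)$.

## 4 Method

**Building a hard dataset.** Each construction has a frequently visited set $\Lambda$ and a less frequently visited complement on which $\rho$ is smaller. Normalization then inflates the features of the rarer states. For any target $u$ with $|u|\le1$ and any feature $g$, Cauchy–Schwarz on the two sets gives
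$$\frac{|\langle u,g\rangle_\mu|}{\|g\|_\mu}\le\sqrt{\mu(\Lambda^c)}+\frac{\|g\mathbf 1_\Lambda\|_\mu}{\|g\|_\mu}. \tag{3}$$
A feature with most of its energy on rare states therefore explains little. We use symmetry to ensure that only one feature can correlate with a given label coordinate.

**Joint angles.** For the Laplacian kernel, states lie on $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$, as for an arm with $p$ revolute joints. We take
$$y(x)=p^{-1/2}(\cos x_j,\sin x_j)_{j\le p},\qquad k(x,x')=e^{-|y(x)-y(x')|/\sigma}.$$
From here on, $x_j$ denotes the $j$-th angle. As in SpecWM, $\sigma$ is a median of $|y(x)-y(x')|$ under $\mu\times\mu$, so $\sigma\le2$. A dataset is *admissible* if its labels are centered and $\sigma\ge1/2$.

**Worst-case error.** Let $\mathcal E_{p,\alpha}(m)$ be the supremum of $1-R^2$ over admissible datasets and truncation levels $m'\ge m$ for which $\lambda_{m'}>\lambda_{m'+1}$ and $\rho>0$ on the data. This is the best error guarantee available from retaining at least $m$ directions. The eigenvalue gap makes the target unambiguous.

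## 5 Theoretical Analysis

We state the results here and prove them in Appendix A.

### 5.1 Tempering has a polynomial cost

We first keep all hypotheses of the original recoverability theorem except $\alpha=1$.

**Theorem 1 (Tempered recoverability).** *Let $q\ge2$ and $\alpha\in[0,1]$. Use the linear kernel $k(x,x')=y(x)^\top y(x')$ and retain all positive directions. Every dataset of centered unit labels in $\mathbb R^q$ satisfies*
$$R^2\ge q^{-(1-\alpha)/(2+\alpha)},$$
*and some such dataset satisfies $R^2\le9\,q^{-(1-\alpha)/(2+\alpha)}$.*

At $\alpha=1$ the first bound gives exact recovery. For every smaller $\alpha$, no positive guarantee holds independently of the label dimension.

### 5.2 The Laplacian kernel has a critical exponent

With a Laplacian kernel, one might expect that retaining more directions always makes the error small. Whether this holds uniformly over datasets depends on $\alpha_p=p/(p+1)$.

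**Theorem 2 (Tempering threshold).** *Let $p\ge1$, $\alpha\in[0,1]$ and $m\ge2$. The following hold with constants depending only on $p$ and $\alpha$.*

*(a) If $\alpha>\alpha_p$, then $\mathcal E_{p,\alpha}(m)\asymp m^{2-2\alpha/\alpha_p}$ for $p\ge2$. For $p=1$ the same bounds hold with an extra factor $\log^2m$ in the upper bound.*

*(b) If $\alpha=\alpha_p$, then $\mathcal E_{p,\alpha}(m)\gtrsim(\log m)^{-2}$.*

*(c) If $\alpha<\alpha_p$, then $\mathcal E_{p,\alpha}(m)\gtrsim1$.*

The eigenvalues can decay as slowly as $\ell^{-1/\alpha_p}$, so the threshold is where their $\alpha$-th powers stop being summable. Below it, the finest retained scale contributes a constant share of $\rho^2$. All three lower bounds come from a regular grid in which every second slice is recorded twice.

### 5.3 Almost all explained variance can be lost

The constant in Theorem 2(c) could be small. The next result shows that the error approaches one as the number of joints grows.

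**Theorem 3 (Near-total loss).** *There is a universal constant $C$ such that, for all $p\ge2$, $0\le\alpha<\alpha_p$ and $m\ge1$,*
$$\mathcal E_{p,\alpha}(m)\ge1-C\sqrt{\frac{\log p}{p}+\frac1{p-(p+1)\alpha}}.$$

For large $p$ the transition is therefore abrupt. As $m\to\infty$, the worst-case $R^2$ tends to one for every $\alpha>\alpha_p$. At $\alpha=\alpha_p-K/(p+1)$ it stays at most $C\sqrt{1/K+\log p/p}$. In this example each angle can still be read approximately from the phase of a pair of linear features, so the loss is specific to linear probes.

### 5.4 One extra coordinate removes the threshold

The failure can be avoided while keeping both tempering and fixed-norm outputs. We borrow the padding device used in inner-product search (Bachrach et al., 2014).

**Proposition 4 (Padded rescaling).** *Let $d\ge m+1$, and suppose each label coordinate $y_a$ lies in $\mathcal H$. In (2), replace $\bar h_i$ by the first $d-1$ coordinates of $(\max_jK^\alpha_{jj})^{1/2}\,h_i/|h_i|$. For every $\alpha\in[0,1]$, every fixed-norm global minimizer satisfies*
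$$1-R^2\le\lambda_{m+1}\sum_a\|y_a\|_{\mathcal H}^2.$$

This bound is zero in the setting of Theorem 1. In the setting of Theorem 2 it is $O(m^{-(p+1)/p})$, by Lemma 2.1 below.

## 6 Conclusion

Linear recoverability under spectral alignment depends on how tempering interacts with normalization. We found the worst-case cost for linear kernels and a threshold at $p/(p+1)$ for Laplacian kernels on joint angles. Two gaps remain in the rates: at the threshold we prove only a lower bound, and for $p=1$ the bounds above it differ by $\log^2m$. The results do not show that the failure occurs on existing benchmarks. They also do not apply to the temporal variant of SpecWM, which omits tempering. The effect of padded rescaling on planning is untested.

### AI use statement

This paper and its proofs were written by an AI system. The proofs have not been machine-checked.

### Reproducibility statement

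No result relies on experiments. The appendix states the external results that it uses.

## A Full Proofs

### A.1 Proof of Theorem 1

*The guarantee.* We compare two probes. Work in an eigenbasis of $\Sigma=\mathbb E\,yy^\top$ and discard its null directions. Then $y_\ell=\lambda_\ell^{(1-\alpha)/2}\rho h_\ell$. Since $\lambda_\ell\le1$, we have $\rho\ge1$. Put $M=\mathbb E\rho$.

The vector $y/\rho$ is linear in $h$. Predicting $y$ by its best scalar multiple gives
$$R^2\ge\frac{(\mathbb E\rho^{-1})^2}{\mathbb E\rho^{-2}}\ge\mathbb E\rho^{-1}\ge\frac1M. \tag{4}$$

For the second probe, let $b_\ell=(\mathbb E\rho h_\ell^2)^2/\mathbb Eh_\ell^2$. Two applications of Cauchy–Schwarz, using $\sum_\ell h_\ell^2=1$, give
$$b_\ell\le\mathbb E\rho^2h_\ell^2=\lambda_\ell^\alpha,\qquad \sum_\ell b_\ell\ge M^2.$$
Regressing $y_\ell$ on $h_\ell$ explains variance $\lambda_\ell^{1-\alpha}b_\ell$. For $\alpha>0$ this is at least $b_\ell^{1/\alpha}$, so Hölder's inequality yields
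$$M^2\le\sum_\ell b_\ell\le q^{1-\alpha}(R^2)^\alpha.$$
For $\alpha=0$ the same bound follows from $b_\ell\le1$. Combining it with (4) gives $(R^2)^{2+\alpha}\ge q^{-(1-\alpha)}$.

*The example.* Let $\varepsilon=q^{-(1-\alpha)/(2+\alpha)}$. We may assume $9\varepsilon<1$. Choose a rational $\eta\in[\varepsilon,9\varepsilon/8]$. Spread mass $1-\eta$ uniformly over
$$\Lambda=\{(\pm\sqrt{1-\eta},\ \pm\sqrt\eta\,e_j):1\le j\le q-1\},$$
with independent signs, and mass $\eta$ uniformly over $(\pm1,0)$.

The covariance is diagonal. Its first entry is $\eta+(1-\eta)^2\ge3/4$, and the others are at most $2\eta/q$. Hence $\rho^2\le4/3$ off $\Lambda$, while on $\Lambda$
$$\rho^2\ge\eta(2\eta/q)^{\alpha-1}\ge\tfrac12\eta^\alpha q^{1-\alpha}\ge\frac1{2\eta^2}.$$

By sign symmetry, both $y_1$ and $g=y_1/\rho$ are orthogonal to the constants and to all other coordinates of $h$. Also $\|g\mathbf 1_\Lambda\|_\mu^2\le2\eta^2$ and $\|g\|_\mu^2\ge3\eta/4$. By (3), the explained variance of $y_1$ is at most $(1+\sqrt{8/3})^2\eta\le7\eta$. The other coordinates have total variance at most $\eta$. Thus $R^2\le8\eta\le9\varepsilon$. ∎

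### A.2 Proof of Theorem 2

Let $s=(p+1)/2$. Constants in this subsection depend only on $p$ and $\alpha$, and are uniform over $\sigma\in[1/2,2]$. Write $k(x,x')=\sum_{\xi\in\mathbb Z^p}\hat k(\xi)e^{i\xi\cdot(x-x')}$. We use two published results.

- If a kernel on $\mathbb R^D$ has Fourier transform comparable to $(1+|\omega|^2)^{-\tau}$ with $\tau>D/2$, then its restriction to a compact smooth $p$-dimensional submanifold has native space $H^{\tau-(D-p)/2}$, with equivalent norms (Fuselier and Wright, 2012, Theorem 5).
- For $s>p/2$, the unit ball of $H^s$ on a $p$-dimensional cube can be covered by $2^m$ sup-norm balls of radius $O(m^{-s/p})$ (Birman and Solomyak, 1967).

**Lemma 2.1.** *(i) $\mathcal H=H^s(\mathbb T^p)$ with equivalent norms, and $\hat k(\xi)\asymp(1+|\xi|)^{-p-1}$.*

*(ii) For every $\mu$, $\lambda_m\lesssim m^{-1/\alpha_p}$.*

*(iii) If $\mathbb Ee^{ix_j}=\mathbb Ee^{2ix_j}=0$ for all $j$, then the dataset is admissible.*

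*Proof.* (i) The Laplacian kernel on $\mathbb R^{2p}$ has Fourier transform proportional to $\sigma^{-1}(\sigma^{-2}+|\omega|^2)^{-(2p+1)/2}$. These transforms are uniformly comparable for $\sigma\in[1/2,2]$, so the first result applies uniformly. The estimate on $\hat k$ follows from $\|e^{i\xi\cdot x}\|_{\mathcal H}^2=1/\hat k(\xi)$.

(ii) The map $F\mapsto(\langle F,\phi_\ell\rangle_\mu)_{\ell\le m}$ is a contraction from the sup norm to $\mathbb R^m$. The image of the unit ball of $\mathcal H$ contains a ball of radius $\sqrt{\lambda_m}$. The second result and a comparison of volumes give $\sqrt{\lambda_m}\lesssim m^{-s/p}$.

(iii) The labels are centered. Under $\mu\times\mu$, each $\cos(x_j-x_j')$ has mean zero and variance $1/2$. Their average $y(x)^\top y(x')$ therefore has mean zero and variance at most $1/2$. By Cantelli's inequality, it is at least $7/8$ with probability at most $32/81<1/2$. This is the event $|y(x)-y(x')|\le1/2$. ∎

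The next lemma approximates a nonlinear function of the kernel features by a linear one. Let $\Theta(r)=1$ for $p\ge2$ and $\Theta(r)=\log(2/r)$ for $p=1$.

**Lemma 2.2.** *Suppose $\beta:\mathcal H\to\mathbb R$ has an $L$-Lipschitz gradient and $|\beta(k_0)|+\|\nabla\beta(k_0)\|_{\mathcal H}\le L$. For each $r\in(0,1]$ there is $F\in\mathcal H$ with*
$$\sup_x|F(x)-\beta(k_x)|\lesssim Lr,\qquad \|F\|_{\mathcal H}\lesssim Lr^{(1-p)/2}\Theta(r).$$

*Proof.* Let $|x-z|$ denote distance on the torus. Let $|\cdot|_s$ be the top-order Sobolev seminorm, in Slobodeckij form when $s$ is not an integer. Define
$$G_z(x)=\beta(k_z)+\langle\nabla\beta(k_z),k_x-k_z\rangle_{\mathcal H}.$$
As a function of $x$, this is $\nabla\beta(k_z)\in\mathcal H$ plus a constant. Since $\|k_x-k_z\|_{\mathcal H}^2\lesssim|x-z|$,
$$|G_z(x)-\beta(k_x)|\lesssim L|x-z|,\qquad |G_z-G_{z'}|_s\lesssim L|z-z'|^{1/2}. \tag{5}$$

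For $j\ge1$, put $\delta=2^{-j}$. Take a smooth partition of unity $\{\chi_{j,z}\}_z$ with $O(\delta^{-p})$ members, supported in balls $B(z,\delta)$ of bounded overlap, whose derivatives of order $l$ are $O(\delta^{-l})$. For $j=0$ use the single function $\chi_{0,0}=1$. Set $F_j=\sum_z\chi_{j,z}G_z$. Then $|F_j(x)-\beta(k_x)|\lesssim L\delta$ by (5), and
$$F_j-F_{j-1}=\sum_{z,z'}\chi_{j,z}\,\chi_{j-1,z'}\,(G_z-G_{z'}).$$

Consider a nonzero term $\chi G$, where $\chi=\chi_{j,z}\chi_{j-1,z'}$ and $G=G_z-G_{z'}$. It has $|z-z'|\lesssim\delta$, and
$$|\chi G|_s\lesssim|G|_s+\delta^{-1/2}\sup_{B(z,2\delta)}|G|\lesssim L\delta^{1/2}.$$
At unit scale, the first inequality holds because multiplication by a smooth cutoff is bounded on $H^s$, and the $H^s$ norm on a ball is controlled by the top seminorm and the $L^2$ norm. Rescaling gives the stated form, since $s-p/2=1/2$. The second inequality follows from (5).

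Only boundedly many terms contribute at any point, or at any pair of points in the Slobodeckij integral. Hence $|F_j-F_{j-1}|_s^2\lesssim L^2\delta^{1-p}$. Also $\|F_j-F_{j-1}\|_\infty\lesssim L\delta$ and $\|F_0\|_{\mathcal H}\lesssim L$. Sum these bounds up to the first $j$ with $2^{-j}\le r$, and take $F=F_j$. ∎

**Upper bound in Theorem 2(a).** We approximate $\rho$ by a function in $\mathcal H$, multiply it by a label, and project onto $V$. Consider an admissible dataset truncated at $m'\ge m$. Put $t=\lambda_{m'}\lesssim m^{-1/\alpha_p}$ and $c=1/18$. We may assume that $m$ is large, since the error is at most one.

*Small normalizers are rare.* At least half of all pairs are at distance at least $\sigma$. Thus $\|\bar k\|_{\mathcal H}^2\le(1+e^{-1})/2<(5/6)^2$, and $\|k_x-\bar k\|_{\mathcal H}\ge3c$ for every $x$. Since all $\lambda_\ell\le1$, we also have $\rho(x)\ge\|P(k_x-\bar k)\|_{\mathcal H}$.

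Suppose $\rho(z)<c$. Then $(I-P)(k_z-\bar k)$ has norm at least $2c$. Let $v$ be its unit direction. Whenever $\|k_x-k_z\|_{\mathcal H}\le c$, we have $\langle v,k_x-\bar k\rangle_{\mathcal H}\ge c$. Since $\langle v,\Sigma v\rangle_{\mathcal H}\le t$, such points $x$ have total mass at most $t/c^2$. The torus can be covered by $O(1)$ sets of diameter at most $c$ in the kernel metric, so
$$\mu\{\rho<c\}\lesssim t. \tag{6}$$

*Approximating the normalizer.* On $\mathcal H$, let $\psi(v)=\|v\|$ for $\|v\|\ge c$, and $\psi(v)=(\|v\|^2+c^2)/(2c)$ otherwise. Then $\psi\ge c/2$, and its gradient $v/\max(\|v\|,c)$ is $1/c$-Lipschitz. Apply Lemma 2.2 to
$$\beta(v)=\psi\big(\Sigma^{(\alpha-1)/2}P(v-\bar k)\big),\qquad L=O(t^{\alpha-1}),\qquad r=t^{1/(p+1)}.$$
Since $\sqrt t\,r^{(1-p)/2}=r$, we obtain $F$ with
$$\|F-\psi\circ\Phi\|_\infty+\sqrt t\,\|F\|_{\mathcal H}\lesssim\varepsilon:=t^{\alpha-\alpha_p}\Theta(r). \tag{7}$$
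As $\alpha>\alpha_p$, the quantity $\varepsilon$ is small for large $m$, and so $F>0$.

*The probe.* Fix a label coordinate $u$. Let $b=\mathbb E[uF]/\mathbb EF\in[-1,1]$ and $G=(u-b)F$. Then $\mathbb EG=0$, and $\|G\|_{\mathcal H}\lesssim\|F\|_{\mathcal H}$ because $u$ is smooth. Put $w=\Sigma^{(1-\alpha)/2}PG$ and $f(x)=\langle w,\Phi(x)\rangle_{\mathcal H}$. Since $G(x)-f(x)=\langle(I-P)G,k_x-\bar k\rangle_{\mathcal H}$, we have
$$\|G-f\|_\mu^2\le t\|G\|_{\mathcal H}^2\lesssim\varepsilon^2,\qquad |f/\rho|\le\|w\|_{\mathcal H}\le\|G\|_{\mathcal H}.$$

On $\{\rho\ge c\}$ we have $\psi\circ\Phi=\rho$, and
$$|u-b-f/\rho|\le c^{-1}\big(2|\rho-F|+|G-f|\big).$$
This set contributes $O(\varepsilon^2)$ to the squared error. By (6) and (7), its complement contributes $O(t(2+\|G\|_{\mathcal H})^2)=O(t+\varepsilon^2)$. Finally, $t\lesssim\varepsilon^2$ because $2(\alpha-\alpha_p)\le1$. Summing over the $2p$ coordinates and using $t\lesssim m^{-1/\alpha_p}$ proves the upper bound. ∎

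**Lower bounds in Theorem 2.** Define
$$\omega(m)=\frac{m^{1-\alpha/\alpha_p}}{\sum_{\ell\le m}\ell^{-\alpha/\alpha_p}}.$$
This has order $m^{1-\alpha/\alpha_p}$, $1/\log m$ and $1$ in cases (a), (b) and (c), respectively. In all cases $\omega(m)\gtrsim m^{-1/p}$. It suffices to prove $\mathcal E_{p,\alpha}(m)\gtrsim\omega(m)^2$. We complexify all function spaces, so that $1-R^2$ is the average over $j$ of the squared probe error for $e^{ix_j}$.

*The dataset.* For a large odd $N$, let $\Lambda\subset\mathbb T^p$ be the grid of spacing $2\pi/N$, and let $\Lambda'=\Lambda+(\pi/N)e_1$. Spread mass $2/3$ uniformly over $\Lambda$ and $1/3$ over $\Lambda'$. This dataset is admissible by Lemma 2.1(iii).

*The spectrum.* Let $\Xi=\mathbb Z^p\cap(-N/2,N/2)^p$. The space $L^2(\mu)$ is the orthogonal sum of planes $W_\xi$, $\xi\in\Xi$. Here $(u,v)\in W_\xi$ denotes the function equal to $ue^{i\xi\cdot x}$ on $\Lambda$ and $ve^{i\xi\cdot x}$ on $\Lambda'$. Expanding $k$ in its Fourier series shows that the uncentered kernel operator acts on $W_\xi$ by
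$$(u,v)\mapsto a_\xi\,\frac{2u+v}3\,(1,1)+b_\xi\,\frac{2u-v}3\,(1,-1),$$
where, summing over $l\in\mathbb Z^p$,
$$a_\xi=\sum_{l_1\text{ even}}\hat k(\xi+Nl)\asymp(1+|\xi|)^{-p-1},\qquad b_\xi=\sum_{l_1\text{ odd}}\hat k(\xi+Nl)\asymp N^{-p-1}.$$
The trace is $a_\xi+b_\xi$, and the Rayleigh quotient of $(1,1)$ is at least $a_\xi$. So the larger eigenvalue $\lambda_\xi$ lies in $[a_\xi,a_\xi+b_\xi]$, and the smaller is at most $b_\xi$. Centering changes only $W_0$, where the eigenvalues become $0$ and $8b_0/9$.

Retain all eigenvalues that are at least $2\max_\xi b_\xi$. Only eigenvalues $\lambda_\xi$ with $\xi\ne0$ are retained. They include all those with $0<|\xi|\le c_1N$, for some constant $c_1>0$. Their number is therefore $m'\asymp N^p$.

Subtracting the two eigenvector equations gives $\lambda_\xi(u-v)=\frac23b_\xi(2u-v)$. A retained eigenvector is thus proportional to $(1,1-\delta_\xi)$, where
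$$\delta_\xi=\frac{2b_\xi}{3\lambda_\xi-2b_\xi}\asymp(|\xi|/N)^{p+1},\qquad 0<\delta_\xi\le\tfrac12.$$

*The normalizer.* By (1), $\rho$ takes constant values $\rho_\Lambda$ and $\rho_{\Lambda'}$ on the two grids, with $\rho_\Lambda/2\le\rho_{\Lambda'}\le\rho_\Lambda$. Lemma 2.1(ii) gives $\rho_\Lambda^2\lesssim\sum_{\ell\le m'}\ell^{-\alpha/\alpha_p}$. Every retained direction contributes positively to $\rho_\Lambda^2-\rho_{\Lambda'}^2$. Those with $c_1N/2\le|\xi|\le c_1N$ contribute at least a constant times $N^{p-(p+1)\alpha}$ in total. Hence
$$\rho_\Lambda/\rho_{\Lambda'}-1\gtrsim\omega(m').$$

*The probe.* Division by $\rho$ preserves each $W_\xi$. The label $e^{ix_j}$ is $(1,1)\in W_{e_j}$. The available predictions in that plane are the multiples of $(1,\tau)$, where $\tau=(1-\delta_{e_j})\rho_\Lambda/\rho_{\Lambda'}\le2$. Since $\delta_{e_j}=O(N^{-p-1})$ and $\omega(m')\gtrsim1/N$, we have $\tau-1\gtrsim\omega(m')$ for large $N$. The squared error is
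$$\frac{\frac29(\tau-1)^2}{\frac23+\frac13\tau^2}\gtrsim\omega(m')^2.$$
Choosing $N$ so that $m\le m'\lesssim m$ completes the proof. ∎

### A.3 Proof of Theorem 3

To obtain constants independent of $p$, we need the exact asymptotics of $\hat k$.

**Lemma 3.1.** *For fixed $p$, uniformly over $\sigma\in[1/2,2]$, we have $\hat k(\xi)=(1+o(1))A_\sigma|\xi|^{-p-1}$ as $|\xi|\to\infty$, where $A_\sigma$ is bounded above and below by positive constants.*

*Proof.* By Poisson summation, the periodization of $e^{-|x|/(\sigma\sqrt p)}$ has Fourier coefficients $A_\sigma((p\sigma^2)^{-1}+|\xi|^2)^{-(p+1)/2}$, with $A_\sigma$ proportional to $1/\sigma$.

Near zero, $p|y(x)-y(0)|^2-|x|^2$ is smooth and vanishes to fourth order. So $k(x,0)$ differs from that periodization by a smooth function plus a function $g$, supported near zero, whose derivatives of order $l$ are $O(|x|^{3-l})$. Cut $g$ smoothly at radius $1/|\xi|$. Bounding the inner part directly, and integrating the outer part by parts $p+4$ times, gives $\hat g(\xi)=O(|\xi|^{-p-3})$. ∎

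**Proof of Theorem 3.** Here $c$ and $C$ denote universal positive constants. Set
$$\gamma=1-\alpha/\alpha_p,\qquad \Delta=\frac{\log p+1/\gamma}{p}.$$
Then $\Delta$ is the quantity under the square root in the theorem. Choose a rational $\eta\in[\sqrt\Delta,2\sqrt\Delta]$, and note that $\eta\ge1/p$. We may assume that $\eta$ is below a small universal constant, and hence that $p$ is large.

We construct datasets with $R^2\le C\eta$ and arbitrarily many retained directions. Let $N\to\infty$ through the primes, with $p,\alpha,\eta$ fixed. All asymptotic estimates are uniform over $\sigma\in[1/2,2]$.

*Step 1: the dataset.* Let $\Gamma\subset\mathbb T^p$ be the grid of spacing $2\pi/N$. For $z\in\mathbb Z_N^p$, to be chosen below, let $\Lambda$ be the subgroup generated by $2\pi z/N$. Writing $U$ for uniform distributions, take
$$\mu=(1-\eta)U_\Lambda+\eta\,U_\Gamma.$$

Let $v_\xi$ be the volume of the ball of radius $|\xi|$ in $\mathbb R^p$, divided by $N$, and put $w_\xi=v_\xi^{-1-1/p}$. By Lemma 3.1, we can multiply the kernel by a factor of order $N^{1+1/p}$ so that $\hat k(\xi)/w_\xi\to1$ as $|\xi|\to\infty$.

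On $\Gamma$, the kernel has frequencies $\xi\in\Xi=\mathbb Z^p\cap(-N/2,N/2)^p$, with coefficients
$$\kappa_\xi=\sum_{l\in\mathbb Z^p}\hat k(\xi+Nl)=\hat k(\xi)+O_p(N^{1/p-p}).$$
Let $\bar\kappa_\xi$ be the supremum of $\kappa_\xi$ over $\sigma$, and let $S=\{\xi:1\le v_\xi\le2^p\}$. Riemann sums give, for large $N$,
$$W:=\sum_{\xi\in S}w_\xi=(\tfrac12+o(1))pN,\qquad \sum_{\xi\in S}w_\xi^2\le2N,\qquad \sum_{\xi\in\Xi:\,v_\xi\ge2^{-p}}\bar\kappa_\xi\le3pN. \tag{8}$$
The last estimate uses $|\xi+Nl|\ge|\xi|$ and $\int_{2^{-p}}^\infty v^{-1-1/p}dv=2p$. Also $S\subset\Xi$, and $\kappa_\xi\ge w_\xi/2$ on $S$.

Counting lattice points in balls shows that the coefficients, in decreasing order, satisfy
$$\kappa_{(\ell)}\le2(\ell/N)^{-1-1/p}\qquad(\ell_0\le\ell\le3N), \tag{9}$$
where $\ell_0$ depends only on $p$.

*Step 2: choosing the subgroup.* Partition $\Xi$ into classes $\Xi_a=\{\xi:z\cdot\xi\equiv a\bmod N\}$. For uniformly random $z$, two distinct frequencies share a class with probability $1/N$. Define
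$$X_a=\sum_{\xi\in S\cap\Xi_a}w_\xi,\qquad Q_j=\sum_{\xi\in\Xi_{z_j}\setminus\{e_j\}}\bar\kappa_\xi.$$
By (8), the expectation of $\sum_aX_a^2$ is at most $2N+W^2/N\le2W^2/N$.

The probability that some $e_j$ shares its class with another frequency having $v_\xi<2^{-p}$ is at most $(1+o(1))p2^{-p}\le1/4$. These frequencies include $0$. The remaining frequencies contribute at most $3p^2$ to the expectation of $\sum_jQ_j$. Markov's inequality and a union bound now give a $z$ with
$$z_j\ne0\ \text{ for all }j,\qquad \sum_aX_a^2\le8W^2/N,\qquad \sum_jQ_j\le12p^2. \tag{10}$$
This choice does not depend on $\sigma$. The dataset is admissible by Lemma 2.1(iii), and we now let $\sigma$ be its median bandwidth.

*Step 3: the retained directions.* We work in the complexified native space of the kernel restricted to $\Gamma$. Translation by $2\pi z/N$ preserves both $k$ and $\mu$. Its eigenspaces are spanned by the classes, so $\Sigma$ is block diagonal over classes. For $a\ne0$, a function $F=\sum_{\xi\in\Xi_a}c_\xi e^{i\xi\cdot x}$ has mean zero, and
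$$\|F\|_{\mathcal H}^2=\sum\frac{|c_\xi|^2}{\kappa_\xi},\qquad \langle F,\Sigma F\rangle_{\mathcal H}=\|F\|_\mu^2=\eta\sum|c_\xi|^2+(1-\eta)\Big|\sum c_\xi\Big|^2.$$
Taking $c_\xi=\kappa_\xi$ shows that this block has an eigenvalue at least $(1-\eta)\sum_{\Xi_a}\kappa_\xi\ge X_a/4$.

Retain all eigenvalues that are at least $t=p/20$, and let $m'$ be their number. By (10) and the Paley–Zygmund inequality, at least $N/32$ classes have $X_a\ge W/(2N)\ge p/5$. Thus $m'\ge N/32-1$.

Let $D=\mathbb E_{U_\Gamma}k_x\otimes k_x$, whose eigenvalues are the $\kappa_\xi$. The operator $\Sigma$ is bounded above by $\eta D$ plus an operator of rank $N$. Since $\kappa_{(N)}\le2<t$, we get $m'\le2N$.

*Step 4: the normalizer is much larger on $\Lambda$.* Let $M=\mathbb E_{U_\Gamma}(k_x-\bar k)\otimes(k_x-\bar k)$, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$. Then
$$\mathbb E_{U_\Gamma}\rho^2=\operatorname{tr}(\Sigma^{\alpha-1}PM),\qquad \Sigma\succeq\eta M.$$
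The operator $M$ is bounded above by $D$ plus a rank-one operator. By (9), after increasing $\ell_0$, we have $\nu_\ell\le3(\ell/N)^{-1-1/p}$ for $\ell_0\le\ell\le3N$. Every $\nu_\ell$ is $O_p(N^{1+1/p})$.

Put $\theta=\eta/p$ and $J=\lceil\theta N\rceil$. Since $\theta\ge p^{-2}$, we have $\theta^{-1/p}\le C$. Split $M=M_1+M_2$, where $M_1$ consists of the leading $J$ eigendirections. The Löwner–Heinz inequality gives
$$\Sigma^{\alpha-1}P\preceq2(\Sigma+t)^{\alpha-1}\preceq2(\eta M+t)^{\alpha-1}.$$
Using $\alpha(1+1/p)=1-\gamma$ and $\theta^\gamma\le C\theta^{1-\alpha}$, we obtain for large $N$
$$\operatorname{tr}(\Sigma^{\alpha-1}PM_1)\le2\eta^{\alpha-1}\sum_{\ell\le J}\nu_\ell^\alpha\le\frac{CN\eta^{\alpha-1}\theta^\gamma}{\gamma}+O_p(N^{1-\gamma})\le\frac{CNp^{\alpha-1}}\gamma.$$
For the second part, Ky Fan's inequality and $m'\le2N$ give
$$\operatorname{tr}(\Sigma^{\alpha-1}PM_2)\le t^{\alpha-1}\sum_{J<\ell\le3N}\nu_\ell\le CNp^{\alpha-1}\log p.$$
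Together these yield $\mathbb E_{U_\Gamma}\rho^2\le C\Delta Np^\alpha$.

The function $\rho$ is invariant under translation by $\Lambda$, so it takes a single value $\rho_\Lambda$ on $\Lambda$. By (1),
$$(1-\eta)\rho_\Lambda^2+\eta\,\mathbb E_{U_\Gamma}\rho^2=\sum_{\ell\le m'}\lambda_\ell^\alpha\ge cNp^\alpha.$$
Since $\eta\Delta$ is small, $\rho_\Lambda^2\ge cNp^\alpha$. Therefore
$$\mathbb E_{U_\Gamma}\rho^2\le C\eta^2\rho_\Lambda^2. \tag{11}$$

*Step 5: the probe.* Call $j$ *good* if $4\eta Q_j<t$. By (10), all but a fraction $960\eta$ of the indices are good. Fix a good $j$. Every $F$ in its block with $\|F\|_{\mathcal H}=1$ satisfies
$$\sum_{\xi\ne e_j}|c_\xi|\le\sqrt{Q_j}, \tag{12}$$
by Cauchy–Schwarz. If also $\sum c_\xi=0$, then $F$ vanishes on $\Lambda$ and $|F|\le2\sqrt{Q_j}$ everywhere. In that case $\|F\|_\mu^2\le4\eta Q_j<t$. By the min–max principle, the block has at most one retained direction.

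The top eigenvalue of the block is at least $\kappa_{e_j}$, which tends to infinity, so it is retained. Its unit eigenvector $F$ has $\|F\|_\mu\to\infty$, while $Q_j\le12p^2$. By (12), $f=F/c_{e_j}$ equals $e^{ix_j}+o(1)$ uniformly on $\Gamma$. Thus $1/2\le|f|\le2$ for large $N$. In particular, $\rho>0$ on the data.

Division by $\rho$ preserves the blocks, which are orthogonal in $L^2(\mu)$. The best prediction of $e^{ix_j}$ is therefore a multiple of $g=f/\rho$. Jensen's inequality and (11) give
$$\|g\mathbf 1_\Lambda\|_\mu^2\le\frac4{\rho_\Lambda^2},\qquad \|g\|_\mu^2\ge\frac{\eta}{4\,\mathbb E_{U_\Gamma}\rho^2}\ge\frac{c}{\eta\rho_\Lambda^2}.$$
By (3), the explained variance of $e^{ix_j}$ is at most $C\eta$. Averaging over all $j$ gives $R^2\le C\eta$. Since $m'\to\infty$ with $N$, the theorem follows. ∎

### A.4 Proof of Proposition 4

Divide the rows of a spectral embedding of $K^\alpha$ by $(\max_jK^\alpha_{jj})^{1/2}$. Each row then has norm at most one and can be completed to a unit vector using the last coordinate. This embedding has zero loss, so every minimizer satisfies $(\Pi\bar H)(\Pi\bar H)^\top=K^\alpha$. The columns of $\Pi\bar H$ therefore span $V$.

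For fixed-norm outputs, $\bar h_i$ is a fixed linear function of $h_i$. Every $f\in V$ is thus available to a probe with intercept. For a label coordinate $y_a$, take $f(x)=\langle Py_a,k_x-\bar k\rangle_{\mathcal H}$. Since $\mathbb Ey_a=0$,
$$\|y_a-f\|_\mu^2=\langle(I-P)y_a,\Sigma(I-P)y_a\rangle_{\mathcal H}\le\lambda_{m+1}\|y_a\|_{\mathcal H}^2.$$
Summing over $a$ completes the proof. ∎
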